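# Logarithmic Regret without Experiments in Stochastic Stackelberg Games with Noisy Algorithmic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision-maker who sets incentives for learning agents appears to face a choice. Repeated retraining is fast, but it ignores the agents' reaction and converges to the wrong action. Derivative-free methods measure the reaction by experiment and pay regret of order at least $\sqrt T$. We show that this choice disappears when the agents run stochastic gradient play with a known constant step size and their gradient noise has a Gaussian component. The reaction can then be estimated at the parametric rate from a single, unperturbed deployment. This holds in every Lipschitz strongly monotone game with a known smooth payment rule, without a parametric model of the agents. For generic losses, convex or not, a decision-maker who never experiments converges to the global minimizer of its long-run loss at rate $1/T$. Its regret is $O(\log T)$ with exact observations and polylogarithmic with Laplace-type observation noise. For smooth games, a simpler passive method approaches the Stackelberg equilibrium itself, with constants polynomial in the dimension. Lower bounds show that the logarithmic rate is optimal, and that $\sqrt T$ regret returns if the agents anneal quickly or the payment rule is unknown.

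## 1 Introduction

Platforms and regulators set prices for competing agents whose objectives are private and who adapt by learning from noisy feedback. Frankel et al. (2024) model this interaction as a Stackelberg game whose followers play a strongly monotone game. An action $u\in\mathbb R^d$ induces a distribution $\mathcal D(u)$ of observed play, and the gradient of the decision-maker's loss is

$$\nabla\mathcal L(u)=\mathop{\mathbb E}_{z\sim\mathcal D(u)}\nabla_u\ell(u,z)+\nabla_{u'}\mathop{\mathbb E}_{z\sim\mathcal D(u')}\ell(u,z)\Big|_{u'=u}.\tag{1}$$

They treat the second term, which we call the *reaction term*, as inaccessible. Their naïve decision-maker drops it and reaches a performatively stable point in $O(1/\varepsilon)$ epochs. Their strategic decision-maker measures it by random perturbations, assumes that $\mathcal L$ is strongly convex, and needs $O(d^2/\varepsilon^2)$ epochs. In both cases, stochastic agents must anneal their step sizes within each epoch so that their noise dies out. The tradeoff between these two methods is a central question of that paper.

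We show that the agents' noise contains the reaction term. A gradient player cannot distinguish a change of incentive from an error in its gradient. Noisy agents therefore keep running the experiments that the decision-maker would like to run. The difficulty is that the gradient errors are hidden, and recovering them would require learning an unknown function on $\mathbb R^m$, the agents' joint action space. We avoid this by estimating only a conditional expectation of the errors, which is smooth even when the game is not.

### 1.1 Contributions

We study a *passive* decision-maker, who always deploys its current estimate of the best action.

- ***Estimating the Reaction***: From $n$ exact observations under one constant action, all of (1) can be estimated with mean squared error $O(1/n)$. The exponent is the same in every dimension, and the agents' gradient field need only be Lipschitz (Section 3).
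- ***Global Optimality at the Naïve Rate***: Against agents with step size $\gamma$, a passive decision-maker attains regret $O(\gamma^{-1}(d+\log m)\log T)$, up to an additive constant, relative to the best fixed action. Convexity is not needed (Section 4.1).
- ***Stackelberg Equilibrium***: For smooth games and strongly convex objectives, two lagged covariances give squared distance $O(\gamma^2+1/(\gamma t))$ to the Stackelberg equilibrium (Section 4.2).
- ***Lower Bounds***: Experiments cannot improve on regret of order $(d/\gamma)\log T$. Fast annealing, or an unknown payment rule, forces regret of order $d\sqrt T$ (Section 4.3).

### 1.2 Related Work

**Performative Prediction & Incentive Design.** Besides Frankel et al. (2024), methods that seek performative optima (Perdomo et al., 2020) include those of Ray et al. (2022), Izzo et al. (2022) and Jagadeesan et al. (2022). They learn the reaction from variation in the deployed action. For memoryless responses this costs regret of order $\sqrt T$, even with quadratic objectives (Shamir, 2013; Keskin and Zeevi, 2014). Recent adaptive incentive design combines parametric models with random probing (Zhang et al., 2026). Vasileiou et al. (2026) avoid hypergradients when every coordinate can be priced and the loss depends only on the agents' actions. Cheng et al. (2024) identify performative effects without randomization, using the variation that shocks induce in a platform's actions. Our estimator uses no variation in the action.

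**Free Exploration.** The closest regret results are parametric. Logarithmic regret is possible for linear-quadratic control with a known input matrix (Cassel et al., 2020), and for greedy linear bandits with diverse contexts (Bastani et al., 2021). We obtain it for unknown nonlinear dynamics in a Lipschitz class, where the dynamics themselves can only be learned at the rate $n^{-1/(m+2)}$ of nonparametric regression (Stone, 1982).

**Linear Response & Semiparametric Estimation.** Expressing a response through unperturbed correlations is the fluctuation–dissipation principle (Agarwal, 1972; Hairer and Majda, 2010). Proposition 1 is an instance of it, and Section 4.2 uses the linear version of Leith (1975). Giorgini et al. (2024) combine the principle numerically with learned scores. Our analysis also uses Fourier estimation of Gaussian mixtures (Kim, 2014), deconvolution (Fan, 1991), and doubly robust corrections (Chernozhukov et al., 2018; Kallus and Uehara, 2020). Doubly robust theory assumes sufficiently fast rates for auxiliary estimates. We prove that the agents' noise supplies such rates in every dimension.

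## 2 Preliminaries

### 2.1 The Agents' Game and Updates

The decision-maker chooses $u$ from a compact convex subset $\mathcal U$ of the unit ball of $\mathbb R^d$ with nonempty interior. The agents' joint action is $x\in\mathbb R^m$. Agent $i$ has cost $f_i(x)+p_i(x,u)$, where $f_i$ is private and the payment rule $p_i$ is known. Write $\omega=(\nabla_if_i)_i$, $b=(\nabla_ip_i)_i$ and $\omega_u=\omega+b(\cdot,u)$. Linear prices correspond to $b(x,u)=Bu$.

Starting from $x_1=0$, the agents run stochastic gradient play. In round $t$ the decision-maker deploys $u_t$ and observes $z_t$, where

$$x_{t+1}=x_t-\gamma\big(\widehat\omega(x_t,\eta_t)+b(x_t,u_t)+\sigma\zeta_t\big),\qquad z_t=x_t+\xi_t.\tag{2}$$

The sequences $\eta_t$, $\zeta_t\sim\mathcal N(0,I)$ and $\xi_t\sim\mathcal D_o$ are independent and i.i.d., and $\mathbb E\,\widehat\omega(x,\eta)=\omega(x)$. The law $\mathcal D_o$ is centered with finite variance.

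**Assumption 1.** For all $u\in\mathcal U$ and $x,y\in\mathbb R^m$:

a. The map $\omega_u$ is $\mu$-strongly monotone, and $\|\omega_u(0)\|\le\beta$.

b. $\mathbb E\|\widehat\omega(x,\eta)+b(x,u)-\widehat\omega(y,\eta)-b(y,u)\|^2\le L^2\|x-y\|^2$, and $\gamma\le\mu/(2L^2)$.

c. $\mathbb E\exp(\|\widehat\omega(x,\eta)-\omega(x)\|^2/\sigma_{\mathsf a}^2)\le2$, and $\sigma>0$.

Thus the gradient noise may be state-dependent and of unknown law, provided it has a Gaussian component. Let $\mathrm{Lip}$ be the space of Lipschitz functions with norm $|f(0)|+\mathrm{Lip}(f)$.

**Assumption 2.** The map $b$ is smooth, each of its derivatives of positive order is bounded, and $\|\partial_ub\|\le\beta$. The map $u\mapsto\ell(u,\cdot)$ is $C^3$ from $\mathcal U$ to $\mathrm{Lip}$. The functions $\ell(u,\cdot)$ and $\partial_{u_i}\ell(u,\cdot)$ are $\beta$-Lipschitz.

The decision-maker knows $b,\ell,\gamma,\mathcal D_o$ and the constants above. It knows neither $\widehat\omega$ nor the law of $\eta$, and we call this pair the *model*.

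Observations are *exact* if $\xi=0$. They are *ordinary smooth* if the characteristic function of $\mathcal D_o$ satisfies $|\varphi_o(\lambda)|\ge c(1+\|\lambda\|)^{-a}$ for some $c>0$ and $a\ge0$. Laplace noise is an example.

### 2.2 The Decision-Maker's Problem

Under a constant action $u$, the agents have a unique stationary law $\pi_u$. We take $\mathcal D(u)=\pi_u*\mathcal D_o$, so that

$$\mathcal L(u)=\int h(u,x)\,\pi_u(dx),\qquad h(u,x):=\mathbb E\,\ell(u,x+\xi),$$

is the loss actually incurred in the long run. Regret is $\mathrm{Reg}(T)=\sum_{t\le T}\mathbb E[\mathcal L(u_t)-\min\mathcal L]$.

The Stackelberg objective is $\mathcal L_0(u)=h(u,x^*(u))$, where $x^*(u)$ is the Nash equilibrium. By (5) below, $|\mathcal L-\mathcal L_0|\le\beta\sqrt{\gamma(\sigma_{\mathsf a}^2+m\sigma^2)/\mu}$. A minimizer of $\mathcal L$ is therefore an approximate Stackelberg equilibrium. Against the agents (2), it performs at least as well as an exact one.

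**Assumption 3.** For some $\alpha>0$ and $u^\star\in\mathcal U$, we have $\mathcal L(u)-\mathcal L(u^\star)\ge\frac\alpha2\|u-u^\star\|^2$ on $\mathcal U$.

This condition is generic. For every model and every loss, it holds after subtracting $\langle y,u\rangle$ from the loss, for Lebesgue-almost every $y$ (Appendix C).

Throughout, $C_0$ denotes constants depending only on $\mu,L,\beta,\sigma,\sigma_{\mathsf a}$. The constants $C,c,n_0$ may also depend on $d,m,\gamma,\alpha,\mathcal U,b,\ell,\mathcal D_o$. No constant depends otherwise on the model.

### 2.3 Challenges to Learning without Experiments

Data collected under a constant action never show what a different action would do. This raises the first question.

> Challenge 1: *Can the reaction term be estimated from one constant deployment as quickly as a sample mean?*

Even with an accurate gradient, a greedy decision-maker could settle at a poor local minimum, or learn more slowly than one who experiments.

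> Challenge 2: *Can a passive decision-maker find the global optimum, and would experiments improve its regret?*

## 3 Passive Decision-Maker

Fix $u$, and let $(X_k)$ be a stationary trajectory of (2). For $i\le d$, define

$$s_i(y)=\sigma^{-1}\,\mathbb E\big[\langle\partial_{u_i}b(X_0,u),\zeta_0\rangle\mid X_1=y\big].$$

Up to scale, this is the expected component of the last gradient error that mimicked a change in $u_i$, given where the agents are now.

**Proposition 1 (Fluctuation–response identity).** Under Assumptions 1 and 2, $\|\mathcal L\|_{C^3(\mathcal U)}\le C$ and

$$\partial_i\mathcal L(u)=\mathbb E\,\partial_{u_i}h(u,X_0)+\sum_{k\ge0}\mathbb E\big[s_i(X_0)\,h(u,X_k)\big].\tag{3}$$

Although $\zeta_0$ is hidden, $s_i$ is a ratio of two Gaussian convolutions that can be estimated from the trajectory. This resolves Challenge 1.

**Proposition 2 (Gradient from one deployment).** Suppose Assumptions 1 and 2 hold. Let an action $u$, chosen from past observations, be held fixed for $n\ge n_0$ rounds. There is an estimate $\widehat g$, computed from these rounds, such that

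$$\mathbb E\|\widehat g-\nabla\mathcal L(u)\|^2\le\begin{cases}\dfrac{C_0(d+\log m)}{\gamma n}&\text{for exact observations},\\[2mm] \dfrac{(\log n)^C}{n}&\text{for ordinary smooth observations}.\end{cases}$$

The estimator is constructed in Appendix B. Substituting an estimate of $s_i$ into (3) gives the second bound. For the first, we add a correction whose bias is a product of two errors. One is nearly parametric because of the Gaussian noise. The other suffers from the curse of dimensionality, but any polynomial rate is enough to remove the logarithms.

## 4 Convergence to Optimal Actions without Experiments

### 4.1 Global Optimality at the Naïve Rate

We use repeated retraining, with the slope of the fitted loss corrected at the deployed action. Such corrections are known in process control as modifier adaptation (Marchetti et al., 2009).

**Algorithm 1** Fluctuation-Corrected Retraining

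Choose any $u^{(1)}\in\mathcal U$. For $k=1,2,\dots$:

1. Deploy $u^{(k)}$ for $2^k$ rounds.
2. Compute the estimate $\widehat g_k$ of Proposition 2.
3. Fit a model to the same rounds as in Lemma 4, and let $\widehat{\mathcal L}_k$ be its long-run loss.
4. Choose $u^{(k+1)}\in\operatorname{argmin}_{u\in\mathcal U}\ \widehat{\mathcal L}_k(u)+\langle\widehat g_k-\nabla\widehat{\mathcal L}_k(u^{(k)}),u\rangle$.

In the first few epochs, which are too short to form the estimates, the action is left unchanged.

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 has the following guarantees.

1. With exact observations,
$$\frac\alpha2\,\mathbb E\|u_t-u^\star\|^2\le\mathbb E\mathcal L(u_t)-\mathcal L(u^\star)\le\frac{C_0(d+\log m)}{\alpha\gamma t}+\frac C{t^2},$$
and consequently
$$\mathrm{Reg}(T)\le\frac{C_0(d+\log m)}{\alpha\gamma}\log T+C.$$
2. With ordinary smooth observations, $\mathbb E\mathcal L(u_t)-\mathcal L(u^\star)\le C\log^C(et)/t$ and $\mathrm{Reg}(T)\le C\log^C(eT)$.

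In both cases, the realized regret $\mathbb E\sum_{t\le T}\ell(u_t,z_t)-T\mathcal L(u^\star)$ differs from $\mathrm{Reg}(T)$ by at most $C$.

The proof is in Appendix C. Here $t$ counts individual agent updates, and the algorithm does not know $\alpha$. Asymptotically, the best action is found with the $1/\varepsilon$ dependence that Frankel et al. (2024) obtain, in epochs, for a stable action.

### 4.2 Reaching the Stackelberg Equilibrium

The lower-order constant in Theorem 1 is not explicit. For smooth games, a linear estimator gives a finite-time guarantee for $\mathcal L_0$, and it also tolerates Gaussian observation noise.

**Assumption 4.** The second and third $x$-derivatives of $\omega_u$ have norm at most $\beta$. The maps $\widehat\omega(\cdot,\eta)-\omega$, $\nabla h$ and $\partial_ub$ are $\beta$-Lipschitz. Moreover, $\mathbb E\|\xi\|^8\le\beta^8$, $\gamma\le1/2$, and $\mathcal L_0$ is $\alpha$-strongly convex with minimizer $u^{\mathsf{se}}$ in the interior of $\mathcal U$.

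**Theorem 2.** Under Assumptions 1, 2 and 4, there is a passive decision-maker such that

$$\mathbb E\|u_t-u^{\mathsf{se}}\|^2\le C_1\Big(\frac1{\gamma t}+\gamma^2\Big)\qquad\text{for all }t\ge\gamma^{-1}\log^2(1/\gamma).$$

Its regret with respect to $\mathcal L_0$ is at most $C_1(\gamma^{-1}\log(T/\gamma)+\gamma^2T)$. The constant $C_1$ is polynomial in $m$ and otherwise depends only on $\mu,L,\beta,\sigma,\sigma_{\mathsf a},\alpha$.

For example, against agents with $\gamma=T^{-1/3}$, the Stackelberg regret is $O(T^{1/3}\log T)$. The proof is in Appendix D.

### 4.3 Lower Bounds

The following bounds apply to every decision-maker, including those who experiment. In the instances used, $\mathcal L=\mathcal L_0$ for every constant step size. For varying step sizes, regret refers to this common function.

**Theorem 3.** There are quadratic games with $m=d+1$ and exact observations that satisfy Assumptions 1–4 with absolute constants, and on which every decision-maker has the following worst-case regret.

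1. For a constant step size $\gamma\le1/(6d)$, it is at least $\frac d{26\gamma}\log(1+\gamma^2T)$.
2. For step sizes $\gamma_t\le1/6$ with $\gamma_{t+1}^{-1}-\gamma_t^{-1}\le1/2$ and $\sum_{t\le T}\gamma_t\le\sqrt T$, it is at least $d\sqrt T/33$ whenever $T\ge16d^2$.

If the payment rule is also unknown, the bound $d\sqrt T/33$ holds for $T\ge16d^2$ and any step sizes $\gamma_t\le1/6$.

The proof is in Appendix E. Part 1 matches the leading term of Theorem 1 in $d$, $\gamma$ and $T$, which completes the answer to Challenge 2. In fixed dimension it also matches the rate $T^{1/3}\log T$ above. Part 2 covers $\gamma_t=2/(t+11)$, so agents who converge quickly are strictly harder to lead than agents who keep fluctuating.

## 5 Discussion

When the payment rule and step size are known, persistent gradient noise removes the gap in convergence rate between naïve and strategic decision-making. Annealing that noise discards the information that makes this possible.

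Several restrictions remain. Our agents are unconstrained. Theorem 1 is statistical: its model fit is not computationally efficient, and we do not bound the growth of its lower-order terms in $m$ or $1/\gamma$. Gaussian observation noise is covered by Theorem 2 but not by Theorem 1. We do not know whether polylogarithmic regret is possible in that case.

## References

G. S. Agarwal. Fluctuation-dissipation theorems for systems in non-thermal equilibrium and applications. *Z. Phys.*, 1972.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

A. Cassel, A. Cohen, and T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*, 2020.

G. Cheng, M. Hardt, and C. Mendler-Dünner. Causal inference out of control: Estimating performativity without treatment randomization. *ICML*, 2024.

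V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.

E. Frankel, K. Kulkarni, D. Drusvyatskiy, S. Oh, and L. J. Ratliff. Convergence rates in stochastic Stackelberg games with smooth algorithmic agents. Manuscript, 2024.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

L. T. Giorgini, K. Deck, T. Bischoff, and A. Souza. Response theory via generative score modeling. *Phys. Rev. Lett.*, 2024.

M. Hairer and A. J. Majda. A simple framework to justify linear response theory. *Nonlinearity*, 2010.

Z. Izzo, J. Zou, and L. Ying. How to learn when data gradually reacts to your model. *AISTATS*, 2022.

M. Jagadeesan, T. Zrnic, and C. Mendler-Dünner. Regret minimization with performative feedback. *ICML*, 2022.

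N. Kallus and M. Uehara. Statistically efficient off-policy policy gradients. *ICML*, 2020.

N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 2014.

A. K. H. Kim. Minimax bounds for estimation of normal mixtures. *Bernoulli*, 2014.

C. E. Leith. Climate response and fluctuation dissipation. *J. Atmos. Sci.*, 1975.

A. Marchetti, B. Chachuat, and D. Bonvin. Modifier-adaptation methodology for real-time optimization. *Ind. Eng. Chem. Res.*, 2009.

J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

M. Ray, L. J. Ratliff, D. Drusvyatskiy, and M. Fazel. Decision-dependent risk minimization in geometrically decaying dynamic environments. *AAAI*, 2022.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

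G. Vasileiou, L. Zhang, and S. Zhang. Incentive design without hypergradients: A social-gradient method. arXiv:2604.11346, 2026.

L. Zhang, Y. Li, G. Vasileiou, L. Xie, and S. Zhang. Adaptive incentive design for linear-quadratic dynamic games: No-regret social coordination. arXiv:2610.13448, 2026.

## Appendix Organization

Appendices A and B prove Propositions 1 and 2. Appendices C, D and E prove Theorems 1, 2 and 3.

## A Regularity of the Agents' Dynamics

Fix $u$ and omit it from the notation where possible. Set

$$\rho=\sqrt{1-\gamma\mu},\qquad\tau=\gamma\sigma,\qquad K=\frac{2\beta}{\gamma\mu}\ge\frac\beta{1-\rho},\qquad\Phi(x)=x-\gamma\big(\widehat\omega(x,\eta)+b(x,u)\big).$$

With $\phi$ the density of $\mathcal N(0,\tau^2I)$, the transition operator is $Pf(x)=\mathbb E(f*\phi)(\Phi(x))$.

Expanding the square gives $\mathbb E\|\Phi(x)-\Phi(y)\|^2\le\rho^2\|x-y\|^2$. Hence

$$\mathrm{Lip}(Pf)\le\rho\,\mathrm{Lip}(f),\tag{4}$$

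so $P$ contracts the Wasserstein distance $W_1$ and has a unique stationary law $\pi$. We identify $\pi$ with its density. The norms $\|\cdot\|_p$, the inner product $\langle\cdot,\cdot\rangle_\pi$ and the adjoint $P^*$ refer to $\pi$.

The map $\mathbb E\Phi$ is a $\rho$-contraction fixing $x^*(u)$, so

$$\int\|x-x^*(u)\|^2\,d\pi\le\gamma(\sigma_{\mathsf a}^2+m\sigma^2)/\mu.\tag{5}$$

Also $\|x_{t+1}\|\le\rho\|x_t\|+\gamma\beta+\gamma\|e_t\|$, where $e_t$ is the gradient noise. Therefore $\|x_t\|$ has sub-Gaussian norm at most $C_0\sqrt m$ under any policy, and the same holds under $\pi$. The Gaussian Poincaré inequality and the law of total variance give

$$Pf^2-(Pf)^2\le\gamma^2(\sigma^2+\sigma_{\mathsf a}^2)\,\mathrm{Lip}(f)^2.\tag{6}$$

The next lemma is a discrete reverse Poincaré inequality (cf. Bakry et al., 2014).

**Lemma 1.** For bounded $f$ and $k\ge1$, the function $P^kf$ is Lipschitz, and $\|\nabla P^kf\|^2\le\frac{\rho^k}{\tau^2k}P^kf^2$ almost everywhere.

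*Proof.* The function $g=f*\phi$ has bounded first and second derivatives. Thus $Pf$ is Lipschitz, and Taylor's formula with Cauchy–Schwarz gives $\|\nabla Pf(x)\|^2\le\rho^2\,\mathbb E\|\nabla g(\Phi(x))\|^2$.

Gaussian integration by parts gives $\tau^2\|\nabla g(y)\|^2\le\mathrm{Var}f(y+\tau\zeta)$. For Lipschitz $f$, Jensen's inequality gives $\|\nabla g\|^2\le\|\nabla f\|^2*\phi$. These yield, respectively,

$$\tau^2\|\nabla Pf\|^2\le\rho^2\big(Pf^2-(Pf)^2\big),\qquad\|\nabla Pf\|^2\le\rho^2P\|\nabla f\|^2.$$

Telescoping and applying both inequalities,

$$P^kf^2\ge\sum_{j=1}^kP^{k-j}\big[P(P^{j-1}f)^2-(P^jf)^2\big]\ge\tau^2\|\nabla P^kf\|^2\sum_{j=1}^k\rho^{-2j}.$$

The last sum is at least $k\rho^{-k}$ by the AM–GM inequality. □

Consequently, for scalar or vector functions with $\|f\|\le1$ pointwise,

$$\Big\|P^kf(x)-\int f\,d\pi\Big\|\le\frac{\rho^{k/2}}{\tau\sqrt k}\int\|x-y\|\,\pi(dy).\tag{7}$$

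*Proof of Proposition 1.* Every derivative of $f*\phi$ of positive order is bounded by a constant times $\mathrm{Lip}(f)$. By the chain rule and Assumption 2, $u\mapsto P_u$ is therefore smooth in operator norm on $\mathrm{Lip}$, with bounds independent of the model.

By (4), $I-P_u$ is invertible modulo constants. Hence there is a $K$-Lipschitz function $V_u$, with $V_u(0)=0$ and $C^3$ dependence on $u$, such that

$$V_u+\mathcal L(u)=h(u,\cdot)+P_uV_u.\tag{8}$$

The constant in (8) is identified by integrating against $\pi_u$. Evaluating at $0$ proves the $C^3$ bound.

Fix $i$, and write $v=\partial_{u_i}b(\cdot,u)$ and $s=s_i$. For Lipschitz $f$, Gaussian integration by parts gives

$$\int(\partial_iP)f\,d\pi=-\gamma\,\mathbb E\langle v(X_0),\nabla f(X_1)\rangle=\langle s,f\rangle_\pi.\tag{9}$$

Differentiate (8) and integrate against $\pi$ to obtain $\partial_i\mathcal L=\int\partial_ih\,d\pi+\langle s,V\rangle_\pi$. Finally, $V=\sum_kP^kh$ modulo constants, and $\int s\,d\pi=0$. □

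**Lemma 2.** Let $\nu(y)=\mathbb E[v(X_0)\,\phi(y-\Phi(X_0))]$.

1. We have $s\pi=\gamma\operatorname{div}\nu$, and $\|D^js(y)\|\le C_j(1+\|y\|)^{j+1}$ for every $j\ge0$.
2. The series $w=\sum_{k\ge0}(P^*)^ks$ converges geometrically in $L^2(\pi)$, and $\|w\|_2^2\le C_0/\gamma$.

*Proof.* The identity follows from (9) by integration by parts. Since $\pi(y)=\mathbb E\,\phi(y-\Phi(X_0))$ and $\Phi(X_0)$ lies in a fixed ball with probability at least $1/2$, we have $\pi(y)\ge ce^{-C\|y\|^2}$. Split according to whether $\|y-\Phi(X_0)\|$ exceeds a large multiple of $1+\|y\|$. This gives

$$\mathbb E\big[\|y-\Phi(X_0)\|^j\phi(y-\Phi(X_0))\big]\le C_j(1+\|y\|)^j\pi(y).$$

Hence $\|D^j\pi\|+\|D^j\nu\|\le C_j(1+\|y\|)^j\pi$, and the quotient rule proves part 1.

By Jensen's inequality, $\|s\|_2\le\beta/\sigma$. For bounded $f$ and $k\ge1$, (9) and Lemma 1 give

$$|\langle(P^*)^ks,f\rangle_\pi|\le\gamma\beta\|\nabla P^kf\|_2\le\frac{\beta\rho^{k/2}}{\sigma\sqrt k}\|f\|_2.$$

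Summing over $k$ yields $\|w\|_2\le5\beta/(\sigma\sqrt{\gamma\mu})$. □

## B Proof of Proposition 2

Set $R=\log n$, $H=\lceil R^2\rceil$ and $J=\lceil a\rceil+m+1$, with $a=0$ for exact observations. In this appendix, $\lesssim$ hides a factor $(\log n)^C$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. Both $\rho^{H/2}$ and $\pi(\|x\|>R)$ are negligible. Let $\chi$ be a smooth cutoff, obtained by scaling, that equals one on the ball $\mathbb B_R$ and vanishes outside $\mathbb B_{2R}$.

From the epoch, extract four groups of $N=\lfloor n/(20H)\rfloor$ blocks, each consisting of $H+1$ consecutive rounds. Also extract one final stretch of at least $n/3$ rounds. Precede each block and the final stretch by a gap of $H$ rounds.

Apply (7) at each gap, from last to first. At negligible cost in total variation, we may assume that, given $u$, all these pieces are independent and stationary. We write a block as $(X_k,Z_k)_{k=0}^H$. The final estimate is projected onto $\mathbb B_n$. For large $n$ this only reduces its error, and it lets us disregard events of negligible probability.

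### B.1 Technical Lemma

**Lemma 3.**

1. If $f$ is supported in $\mathbb B_{2R}$ and $\|f\|_{C^J}\lesssim1$, there is a function $\widetilde f$ with $\|\widetilde f\|_\infty\lesssim1$ and $\mathbb E\widetilde f(x+\xi)=f(x)$.
2. Let $k\ge1$, and let $Y$ be a function of $Z_0,\dots,Z_{k-1}$ with $|Y|\lesssim1$. Let $\nu_Y$ be the density of the measure $\mathbb E[Y\mathbf 1(X_k\in\cdot)]$. One group of blocks gives an estimate with $\mathbb E\|\widehat\nu_Y-\nu_Y\|_{C^1}^2\lesssim1/n$.

*Proof.* Write $f(x)=\int e^{\mathrm i\langle\lambda,x\rangle}F(\lambda)\,d\lambda$, so that $|F(\lambda)|\lesssim(1+\|\lambda\|)^{-J}$. Replacing $F$ by $F/\varphi_o$ defines $\widetilde f$.

For part 2, the Fourier transform of $\nu_Y$ is $\mathbb E[Ye^{\mathrm i\langle\lambda,Z_k\rangle}]/\varphi_o(\lambda)$. Estimate the expectation by its sample mean, and invert over $\|\lambda\|\le R$. By Minkowski's inequality, the resulting stochastic error in $C^1$ has root mean square $\lesssim N^{-1/2}$.

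The last Gaussian increment of $X_k$ is independent of $Y$ and of the rest of $X_k$. The transform is therefore bounded by $\|Y\|_\infty e^{-\tau^2\|\lambda\|^2/2}$, so the omitted frequencies are negligible. □

### B.2 Estimating $s$

Use the first group with $k=1$. The choice $Y=1$ gives $\widehat\pi$. The choice $Y=\widetilde{\chi v}(Z_0)$, applied coordinatewise, gives $\widehat\nu$, since the cutoff changes $\nu$ negligibly in $C^1$.

Among functions $f$ supported in $\mathbb B_{2R}$ with $\|f\|_{C^J}\le R^{J+2}$, let $\widehat s$ minimize, to within $1/n$,

$$\int_{\mathbb B_{2R}}|f\widehat\pi-\gamma\operatorname{div}\widehat\nu|.$$

By Lemma 2, $\chi s$ is feasible for large $n$. Uniformly over feasible $f$, the criterion differs from $\int_{\mathbb B_{2R}}|f-s|\,d\pi$ by $\lesssim\|\widehat\pi-\pi\|_\infty+\|\widehat\nu-\nu\|_{C^1}$. Comparing $\widehat s$ with $\chi s$ gives

$$\mathbb E\|\widehat s-\chi s\|_1^2\lesssim1/n.\tag{10}$$

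### B.3 Ordinary Smooth Observations

With $\operatorname{avg}$ denoting the average over the second group, set

$$\widehat g_i=\operatorname{avg}\Big[\partial_{u_i}\ell(u,Z_0)+\widetilde{\widehat s}(Z_0)\sum_{k=1}^H\ell(u,Z_k)\Big]+\int\widehat s\,h\,\widehat\pi.$$

Given the first group, its variance is $\lesssim1/n$. Let $W=\sum_{k=0}^HP^kh$, which is $K$-Lipschitz and satisfies $|W(x)|\lesssim1+\|x\|$. The conditional mean of $\widehat g_i$ is

$$\int\partial_ih\,d\pi+\langle\widehat s,W\rangle_\pi+\int\widehat s\,h\,(\widehat\pi-\pi).$$

By (10) and Lemma 3, this is within mean square $\lesssim1/n$ of $\int\partial_ih\,d\pi+\langle s,W\rangle_\pi$. By (3), (4) and (9), the latter differs negligibly from $\partial_i\mathcal L$. This proves the second bound.

### B.4 Exact Observations

**Step 1: Estimating $w$.** Let $w^\circ=\sum_{k=0}^H(P^*)^k(\chi s)$. Then $\|w^\circ\|_\infty\lesssim1$, and $\|w-w^\circ\|_2$ is negligible.

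Apply Lemma 3 to the second group with $k=H$ and $Y=\sum_{j<H}\widehat s(X_j)$. Here $\nu_Y=w_1\pi$, where $w_1=\sum_{k=1}^H(P^*)^k\widehat s$ is bounded by $S:=HR^{J+2}$.

For $y\in\mathbb B_{2R}$, let $\widehat w_1(y)$ minimize $|q\widehat\pi(y)-\widehat\nu_Y(y)|$ over $q\in[-S,S]$. Set $\widehat w_1=0$ elsewhere. Since $w_1(y)$ is feasible, on this ball

$$|\widehat w_1-w_1|\,\pi\le2S|\widehat\pi-\pi|+2|\widehat\nu_Y-\nu_Y|.$$

Set $\widehat w=\widehat s+\widehat w_1$. Because $P^*$ contracts $L^1(\pi)$, (10) gives

$$\mathbb E\|\widehat w-w^\circ\|_1^2\lesssim1/n,\qquad\|\widehat w\|_\infty\lesssim1,\qquad\mathbb E\|\widehat w\|_2^2\le C_0/\gamma.\tag{11}$$

The last bound holds for large $n$ by Lemma 2 and the inequality $\|f\|_2^2\le\|f\|_\infty\|f\|_1$, applied to $\widehat w-w^\circ$.

**Step 2: A crude estimate of $W$.** Cover $\mathbb B_R$ by disjoint cubes of side $\delta=n^{-1/(10m)}$. There are $\lesssim n^{1/10}$ of them. Call a cube *heavy* if at least $n^{1/5}$ blocks of the third group start in it.

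For a heavy cube $Q$ with center $c_Q$, let $y_Q$ be the average of $\sum_{k=0}^Hh(X_k)$ over these blocks. Define the $K$-Lipschitz function

$$\widehat V(x)=\min_{Q\text{ heavy}}\{y_Q+K\|x-c_Q\|\},$$

with $\widehat V=0$ if no cube is heavy. Let $\widehat c$ be the average of $h(X_0)$ over the group.

By Chernoff's bound and sub-Gaussian concentration, the following hold outside an event of negligible probability:

- Every cube of $\pi$-mass at least $n^{-7/10}$ is heavy.
- $|y_Q-W(c_Q)|\lesssim\delta$ for every heavy cube.
- $|\widehat c-\mathcal L(u)|\lesssim\delta$.

Since $W$ is $K$-Lipschitz, $|\widehat V-W|\lesssim\delta$ on the heavy cubes. Their complement has mass $\lesssim n^{-3/5}$, and $|\widehat V-W|\lesssim1+\|x\|$ everywhere. Consider the residual

$$r=h-\widehat c+P\widehat V-\widehat V=(P^{H+1}h-\widehat c)+(P-I)(\widehat V-W).$$

We have $|r|\lesssim1+\|x\|$. Since $P$ contracts every $L^p(\pi)$, we can write

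$$r=r_1+r_2,\qquad\|r_1\|_\infty\lesssim\delta,\qquad\|r_2\|_1+\|r_2\|_2^2\lesssim n^{-3/5}.\tag{12}$$

**Step 3: The estimator and its bias.** Let $\widehat g_i$ be the average, over the final stretch, of

$$\partial_ih(X_t)-\gamma\langle v(X_t),\nabla\widehat V(X_{t+1})\rangle+\widehat w(X_t)\big[h(X_t)-\widehat c+\widehat V(X_{t+1})-\widehat V(X_t)\big].$$

Condition on the groups. By (9), the mean is $\int\partial_ih\,d\pi+\langle s,\widehat V\rangle_\pi+\langle\widehat w,r\rangle_\pi$. From $(I-P^*)w=s$, $\int w\,d\pi=0$ and (8), we obtain $\langle w,r\rangle_\pi=\langle s,V-\widehat V\rangle_\pi$. The conditional bias is therefore exactly

$$\langle\widehat w-w,\;r\rangle_\pi.$$

By (11) and (12), its absolute value is $\lesssim\delta\|\widehat w-w^\circ\|_1+n^{-3/5}$. Its mean square is thus $o(1/n)$.

**Step 4: Variance.** Split the summand into four terms. We bound the conditional variance of each average, summed over $i\le d$, and then take expectations over the groups.

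- *The term $\partial_ih(X_t)$.* As in (8), write it as a constant plus $(f-Pf)(X_t)$, with $\mathrm{Lip}(f)\le K$. Its centered sum is a martingale plus two boundary terms. By (6), it contributes $C_0d/n+C/n^2$.

- *The terms containing $\nabla\widehat V$.* They form a vector of norm at most $\gamma\beta K\le C_0$. By (5) and (7), its covariance at lag $k+1$ has trace at most $C_0\min\{1,\rho^{k/2}\sqrt{m/(\gamma k)}\}$ in absolute value. Summing over lags, it contributes $C_0\log(2m)/(\gamma n)$.

- *The term $\widehat w(X_t)[\widehat V(X_{t+1})-P\widehat V(X_t)]$.* This is a martingale difference. By (6) and (11), it contributes $C_0d/(\gamma n)$.

- *The term $(\widehat wr)(X_t)$.* Since $\widehat w$ is supported in $\mathbb B_{2R}$, we have $\|\widehat wr\|_\infty\lesssim1$, and (12) gives $\|\widehat wr\|_2\lesssim\delta$. Bound its covariances by Cauchy–Schwarz up to lag $H$, and by (7) beyond. It contributes $o(1/n)$.

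Adding these bounds proves Proposition 2. □

## C Proof of Theorem 1

For a model and an action, regard the characteristic function of the stationary pair $(Z_0,Z_1)$ as an element of $L^2(\mathcal N(0,I_{2m}))$. To fit a model, minimize to within $1/n$ its distance from the empirical characteristic function of the fourth group. The minimization runs over models satisfying Assumption 1. Restricting to a countable dense family makes the choice measurable.

**Lemma 4.** There is a deterministic sequence $\epsilon_n\to0$, independent of the model and the action, such that $\|\widehat{\mathcal L}-\mathcal L\|_{C^2(\mathcal U)}\le\epsilon_n$ outside an event of negligible probability.

*Proof.* By the bounded differences inequality, the empirical characteristic function is within $n^{-1/4}$ of the true one, outside such an event. The fitted one is then within $3n^{-1/4}$. It therefore suffices to take two sequences of models whose characteristic functions at actions $u_j$ approach each other, and to show that their losses approach each other in $C^2$ along a subsequence.

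The maps $x\mapsto\mathrm{Law}(\widehat\omega(x,\eta))$ are uniformly Lipschitz in $W_1$ and have locally bounded second moments. By Arzelà–Ascoli, we may assume that both sequences converge locally uniformly and that $u_j\to u$. For each $u'\in\mathcal U$, the limits define kernels $P_{u'}$ and $P'_{u'}$ satisfying (4). Moreover,

$$W_1(\pi_{j,u'},\pi_{u'})\le\frac1{1-\rho}\int W_1\big(P_{j,u'}(x,\cdot),P_{u'}(x,\cdot)\big)\,\pi_{j,u'}(dx)\longrightarrow0$$

uniformly in $u'$, by the uniform tail bounds. The same holds for the second sequence.

The two limits thus have the same law of $(Z_0,Z_1)$ at $u$. Since $\varphi_o$ never vanishes, they have the same law of $(X_0,X_1)$. Its first marginal has full support, so $P_u=P'_u$ by continuity.

Now $P_{u'}(x,\cdot)$ is the translate of $P_u(x,\cdot)$ by $\gamma(b(x,u)-b(x,u'))$, and likewise for $P'$. Hence the limits agree at every $u'$, and the losses approach each other uniformly. Their uniform $C^3$ bound upgrades this to convergence in $C^2$. □

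*Proof of Theorem 1.* Let $\Delta_k=\mathcal L(u^{(k)})-\mathcal L(u^\star)$, $D_k=\|u^{(k)}-u^\star\|$ and $e_k=\widehat g_k-\nabla\mathcal L(u^{(k)})$. Let $E$ be the objective in step 4 of Algorithm 1 minus $\mathcal L$. Then $\nabla E(u^{(k)})=e_k$.

For large $k$, Lemma 4 gives $\|\nabla^2E\|\le\alpha/12$ outside an event of probability at most $C8^{-k}$. When this bound holds, optimality of $u^{(k+1)}$ yields

$$\Delta_{k+1}\le E(u^\star)-E(u^{(k+1)})\le\Big(\|e_k\|+\frac\alpha{12}(D_k+D_{k+1})\Big)D_{k+1}.$$

Substituting $D_k^2\le2\Delta_k/\alpha$ gives $\Delta_{k+1}\le\frac14\Delta_k+\frac{16}\alpha\|e_k\|^2$. Since $\Delta_k\le C$ always,

$$\mathbb E\Delta_{k+1}\le\tfrac14\mathbb E\Delta_k+\tfrac{16}\alpha\mathbb E\|e_k\|^2+C8^{-k}.$$

By Proposition 2, $\mathbb E\|e_k\|^2\le\Lambda_k2^{-k}$ for large $k$. Here $\Lambda_k=C_0(d+\log m)/\gamma$ in the first case and $\Lambda_k=k^C$ in the second. Induction gives $\mathbb E\Delta_k\le64\Lambda_k2^{-k}/\alpha+C4^{-k}$. Rounds in epoch $k$ satisfy $t<2^{k+1}$, which proves the rates. Summing over $t$ proves the regret bounds.

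By (8), $\mathbb E[\ell(u_t,z_t)-\mathcal L(u_t)]=\mathbb E[V_{u_t}(x_t)-V_{u_t}(x_{t+1})]$. This telescopes within epochs. Since $u\mapsto V_u$ is Lipschitz into $\mathrm{Lip}$, the absolute value of the sum is at most

$$C+C\sum_k\big(\mathbb E\|u^{(k+1)}-u^{(k)}\|^2\big)^{1/2}\le C.\qquad\square$$

**Genericity of Assumption 3.** The function $F(y)=\max_{u\in\mathcal U}\{\langle y,u\rangle-\mathcal L(u)\}$ is convex and Lipschitz. By Alexandrov's theorem, it is twice differentiable at almost every $y$. At such a point, $u^\star=\nabla F(y)$ is the maximizer, and for some $A>0$,

$$F(y+y')\le F(y)+\langle u^\star,y'\rangle+A\|y'\|^2\qquad\text{for all }y'.$$

Combine this with $\mathcal L(u)\ge\langle y+y',u\rangle-F(y+y')$ at $y'=(u-u^\star)/(2A)$. The result is $\mathcal L(u)-\langle y,u\rangle+F(y)\ge\|u-u^\star\|^2/(4A)$, as required.

## D Proof of Theorem 2

Here $O(\cdot)$ hides constants of the same kind as $C_1$, and $O_p(\cdot)$ denotes such a bound in $L^p$ of the probability space. Fix $u$, and for the analysis translate so that $x^*(u)=0$. Let $M=D\omega_u(0)$ and $A=I-\gamma M$, so that $\|A\|\le\rho$. Then

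$$x_{t+1}=Ax_t-\gamma Q(x_t)-\gamma e_t(x_t).$$

Here $e_t(x)$ is the gradient noise at $x$. The Taylor remainder satisfies $Q(x)=O(\|x\|^2)$ and $Q(x)=\frac12D^2\omega_u(0)[x,x]+O(\|x\|^3)$.

**Linear approximation.** Let $y_t$ be the stationary solution of $y_{t+1}=Ay_t-\gamma e_t(0)$, driven by independent copies of the noise before the epoch. If $\mathbb E[e\mid X]=0$ and $p\ge2$, then

$$\|X+e\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|e\|_{L^p}^2,$$

as follows by differentiating $\theta\mapsto\|X+\theta e\|_{L^p}^2$ twice. Hence $\|x_{t+1}\|_{L^p}^2\le\rho^2\|x_t\|_{L^p}^2+O(\gamma^2)$. Once $x_t=O_{2p}(\sqrt\gamma)$, the same inequality gives

$$\|x_{t+1}-y_{t+1}\|_{L^p}^2\le\big(\rho\|x_t-y_t\|_{L^p}+O(\gamma^2)\big)^2+O(\gamma^3).$$

After discarding $n_1=\lceil8(\gamma\mu)^{-1}\log(1/\gamma)\rceil$ rounds, we therefore have, for every fixed $p$,

$$x_t,\;y_t=O_p(\sqrt\gamma),\qquad x_t-y_t=O_p(\gamma).\tag{13}$$

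**The estimator.** Let $q=\lfloor1/(2\gamma L)\rfloor$, so that $\|A^i-I\|\le1/2$ for $i\le q$. In an epoch of length $n\ge2n_1$, average the remaining observations over consecutive windows of length $q$. This gives $\bar z_0,\dots,\bar z_{N+1}$, with $N$ of order $\gamma n$.

For $k=1,2$, let $\widehat\Sigma_k$ be the sample cross-covariance of the pairs $(\bar z_{j-1+k},\bar z_{j-1})$, $1\le j\le N$. We estimate $A^q$ by $\widehat\Sigma_2\widehat\Sigma_1^{-1}$, or by $I$ if $\widehat\Sigma_1$ is singular.

Iterating the dynamics gives $\bar z_{j+1}=A^q\bar z_j+\varepsilon_j+r_j$. The term $\varepsilon_j=O_8(\sqrt\gamma)$ collects gradient and observation noise from windows $j$ and $j+1$, and is centered given the earlier windows. The term $r_j$ is a sum of values of $Q$ with matrix weights of total norm at most $q\gamma$.

The products $\varepsilon_j\bar z_{j-1}^\top$ are orthogonal when their indices differ by at least two, so their average is $O_2(\gamma/\sqrt N)$.

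In $r_j\bar z_{j-1}^\top$, replace $x$ by $y$ and $Q$ by its quadratic part. By (13), this costs $O_2(\gamma^2)$. The resulting cubic expression has mean $O(\gamma^2)$, because third moments of the linear process are $O(\gamma^3\sum_i\rho^{3i})$. Its covariances are $O(\gamma^3)$ and decay geometrically in the distance between windows, since noise older than $k$ windows contributes $O_p(\sqrt\gamma\,\rho^{kq})$ to $y$. Its average is thus $O_2(\gamma^2+\gamma^{3/2}/\sqrt N)$.

The sample means of $\bar z_j$ and $\varepsilon_j+r_j$ are both $O_4(\gamma+\sqrt{\gamma/N})$. Altogether,

$$\widehat\Sigma_2-A^q\widehat\Sigma_1=O_2\big(\gamma^2+\gamma/\sqrt N\big).$$

The same replacement gives $\widehat\Sigma_1=\Sigma_1+O_2(\gamma/\sqrt N)+O_4(\gamma^{3/2})$, where

$$\Sigma_1=A\Big(\frac1q\sum_{i<q}A^i\Big)^2\mathrm{Cov}(y_0),\qquad\mathrm{Cov}(y_0)\succeq\tau^2\sum_{i<q}A^i(A^i)^\top\succeq\frac{\tau^2q}4I.$$

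The least singular value of $\Sigma_1$ is at least $\gamma\sigma^2/(128L)$. By Markov's inequality, $\|\widehat\Sigma_1^{-1}\|=O(1/\gamma)$ outside an event of probability $O(\gamma^2+1/N)$.

Retract the estimate of $A^q$ radially onto $\{X:\|X-I\|\le1/2\}$, and call the result $\widehat A$. This at most doubles the error, so $\mathbb E\|\widehat A-A^q\|^2=O(\gamma^2+1/N)$.

On this ball, the binomial series for $X^{1/q}$ is $(2/q)$-Lipschitz and maps $A^q$ to $A$. Let $\widehat M$ be the Frobenius projection of $\gamma^{-1}(I-\widehat A^{1/q})$ onto $\{X:X+X^\top\succeq2\mu I\}$. Let $\widehat x$ be the mean of the $\bar z_j$. Evaluating at $(u,\widehat x)$, set

$$\widehat g=\nabla_uh-(\partial_ub)^\top\widehat M^{-\top}\nabla_xh.$$

This expression is Lipschitz in $(\widehat x,\widehat M)$ and equals $\nabla\mathcal L_0(u)$ at $(x^*(u),M)$. Hence $\mathbb E\|\widehat g-\nabla\mathcal L_0(u)\|^2=O(\gamma^2+1/(\gamma n))$.

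**Optimization.** The same formula shows that $\nabla\mathcal L_0$ is Lipschitz. Take one projected gradient step per epoch, with a sufficiently small constant step size. For some $c_1\in(0,1)$ independent of $m,d,\gamma$, the errors $a_k=\mathbb E\|u^{(k)}-u^{\mathsf{se}}\|^2$ satisfy

$$a_{k+1}\le(1-c_1)a_k+O\big(\gamma^2+1/(\gamma n^{(k)})\big).$$

Choose epoch lengths $n^{(k)}=\lceil2n_1(1+c_1/2)^k\rceil$. Since $1-c_1\le(1+c_1/2)^{-2}$, solving the recursion gives

$$\mathbb E\|u_t-u^{\mathsf{se}}\|^2=O\Big(\gamma^2+\frac1{\gamma t}+\min\{1,n_1^2/t^2\}\Big).$$

This proves the first claim. Since $\nabla\mathcal L_0(u^{\mathsf{se}})=0$, summing over $t$ proves the second. □

## E Proof of Theorem 3

Let $\mathcal U$ be the unit ball, and write the joint action as $(x,y)\in\mathbb R^d\times\mathbb R$. Agent $i\le d$ has cost $\frac12x_i^2-u_ix_i$. The last agent has cost $\frac12(y-\langle\theta,x\rangle)^2$, where $\theta$ is unknown and $\|\theta\|\le1/2$. The gradient noise is standard Gaussian, and $\ell(u,(x,y))=\frac12\|u\|^2-y$.

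The assumptions hold with $\mu=3/4$, $L=3/2$ and $\alpha=\beta=\sigma=\sigma_{\mathsf a}=1$. Moreover, $\mathcal L(u)=\mathcal L_0(u)=\frac12\|u\|^2-\langle\theta,u\rangle$, so the regret in round $t$ is $\frac12\|u_t-\theta\|^2$.

Fix $r\le1/2$. Give the coordinates of $\theta$ independent squared-cosine priors on $[-r/\sqrt d,r/\sqrt d]$. The Fisher information of this prior has trace at most $10d^2/r^2$. Let $\mathcal R$ be the Bayes regret, which is at most the worst-case regret.

Only the last agent's transitions depend on $\theta$. For any policy, the Fisher information available in round $t$ therefore has mean trace at most $\sum_{k\le t}\mathbb E\|x_k\|^2$. By convexity,

$$\mathbb E\|x_{k+1}\|^2\le(1-\gamma_k)\mathbb E\|x_k\|^2+\gamma_k\mathbb E\|u_k\|^2+d\gamma_k^2.$$

Divide by $\gamma_k$ and sum, using $x_1=0$ and $\gamma_{k+1}^{-1}-\gamma_k^{-1}\le1/2$. With $\Gamma_t=\sum_{k\le t}\gamma_k$, this gives

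$$\sum_{k\le t}\mathbb E\|x_k\|^2\le2\sum_{k\le t}\mathbb E\|u_k\|^2+2d\Gamma_t\le8\mathcal R+4tr^2+2d\Gamma_t.$$

The multivariate van Trees inequality (Gill and Levit, 1995) states that the Bayes squared error of any estimator of $\theta\in\mathbb R^d$ is at least $d^2$ divided by the sum of the traces of the mean data information and the prior information. Applying it to each $u_t$,

$$2\mathcal R\ge\sum_{t=1}^T\frac{d^2}{8\mathcal R+4tr^2+2d\Gamma_t+10d^2/r^2}.\tag{14}$$

**Constant step size.** Take $r^2=d\gamma$ and set $\varrho=\gamma\mathcal R/d$. Then (14) gives

$$2\varrho\ge\sum_{t=1}^T\frac{\gamma^2}{8\varrho+10+6\gamma^2t}\ge\frac16\log\Big(1+\frac{6\gamma^2T}{8\varrho+11}\Big).$$

Thus $6\gamma^2T\le(8\varrho+11)(e^{12\varrho}-1)\le6(e^{26\varrho}-1)$, which proves part 1.

**Annealed step sizes.** Take $r^2=d/\sqrt T$. Then (14) gives $2\mathcal R(8\mathcal R+16d\sqrt T)\ge d^2T$, which forces $\mathcal R\ge d\sqrt T/33$.

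**Unknown payment rule.** Give the last agent the cost $\frac12y^2-y\langle\theta,u\rangle$ instead. The objective is unchanged. The mean trace of the Fisher information is now at most $\sum_{k\le t}\mathbb E\|u_k\|^2$. Hence (14) holds without the term $2d\Gamma_t$, for any step sizes, and the preceding calculation applies. □
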